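# Quantitative Consistency in Interval Probabilistic Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval probabilistic timed automaton specifies a family of probabilistic timed automata, called its implementations. André, Delahaye and Fournier showed that non-emptiness of this family is decidable. We ask how small an implementation can make its worst-case probability of failure, and prove that this number cannot be approximated, even with two clocks and no parameters. For every fixed $\varepsilon\in(0,1/2)$, no algorithm separates the specifications that have an implementation failing with probability at most $\varepsilon$ from those whose implementations can all be made to fail with probability at least $1-\varepsilon$. With three clocks, this remains true when every uncertain probability ranges over an arbitrarily narrow interval around $1/2$. Two clocks are necessary: with one clock, we compute exactly the timing parameters and interval bounds for which a given failure probability can be met.

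## 1 Introduction

**Motivation.** Interval specifications [JL91] let a designer postpone the choice of probabilities. André, Delahaye and Fournier [ADF19] brought this approach to real-time systems with interval probabilistic timed automata (IPTAs) and their extension with timing parameters (PIPTAs). They showed that the *consistency* of an IPTA, i.e., the existence of an implementation, is decidable. They also observed that a designer ultimately needs an implementation satisfying a property such as safety, and called for subclasses with exact synthesis and for parametric interval bounds.

In a probabilistic model, the basic safety requirement is a bound on the probability of failure. Without clocks, the corresponding synthesis problem for parametric interval Markov chains was solved in [BDL+17]. With clocks and fixed probabilities, it reduces to a finite Markov decision process [KNSS02]. Intervals can also be model checked when the scheduler resolves them together with the delays [KG11].

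None of these results tells us whether an IPTA has a safe implementation. An implementation keeps the clocks, guards and resets of its specification. It may unfold locations, so its probabilities may depend on past edges, but they cannot depend on past delays. The scheduler sees everything.

**Contribution.** We call *risk* of a specification the infimum, over its implementations, of the maximal probability of failure. We determine how many clocks it takes to make the risk uncomputable.

First, with two clocks and no parameters, it is undecidable whether the risk is at most $\varepsilon$ or at least $1-\varepsilon$, given that one of the two holds (Theorem 1(a)). Hence no restriction on timing parameters alone, such as the lower-bound/upper-bound condition of [ADF19], can yield even approximate quantitative synthesis.

Second, this does not depend on wide intervals or on probabilities that may vanish. With three clocks, all non-singleton intervals can be taken equal to $[\frac12-\eta,\frac12+\eta]$, for any fixed rational $\eta\in(0,1/2]$ (Theorem 1(b)).

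Third, with one clock, exact synthesis is possible for timing parameters and parametric interval bounds together (Theorem 2).

The closest undecidability results have different sources. In [Spr17], probabilities are functions of the clock values, whereas ours are constants. In [FKS16], the question is the exact equality of trace distributions. The inapproximability results of [CL89, MHC03] concern an uninformed player who wants to *reach* a target. Our uninformed player wants to *avoid* one, and its opponent can abandon a simulation whenever the hidden coins fall badly. The related multi-objective reachability games, in which nothing is hidden, can be approximated [ACK+20].

We borrow three ideas: comparing counters through exponentially small probabilities [Fre81], producing a coin from a hidden commitment and a public draw [Blu81], and checking commitments by opening them at random [GMW91]. The new ingredients are a scheme that makes a fully informed scheduler pay in advance for the length of a simulation, and its realization with two or three clocks.

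**Example 1.** Take two clocks $x,y$. An edge with guard $x\le1$ resets $y$ and leads from $l_0$ to $l_1$. From $l_1$, an edge with guard $y=0$ leads to $l_2$ or $l_3$, each with interval $[0,1]$. A failure is possible in $l_2$ under the guard $y=0\wedge x=0$, and in $l_3$ under $y=0\wedge x=1$.

Both failures are enabled in the zone graph, which suggests risk $1$. A choice of probabilities that could read $x$ would give risk $0$. The true risk is $1/2$, because the scheduler hides a bit in its first delay and the implementation has to guess it.

**Outline.** Section 2 gives the definitions and two lemmas on implementations. Section 3 proves inapproximability. Section 4 solves the one-clock case, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Probabilistic timed automata

Let $X$ be a finite set of clocks. A *guard* is a conjunction of constraints $x\bowtie c$, with $x\in X$, $c\in\mathbb Z$ and ${\bowtie}\in\{<,\le,\ge,>\}$.

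A *probabilistic timed automaton* (PTA) has a finite set $L$ of locations, an initial location $l_0$, and finitely many edges $(l,g,a,\upsilon)$. Here $g$ is a guard, $a$ is an action, and $\upsilon$ is a distribution over *outcomes* $(\rho,l')\in 2^X\times L$. As in [ADF19], there are no invariants.

Runs start in $l_0$ with all clocks at $0$. In each step, a *scheduler* chooses a delay and an edge whose guard holds after that delay. An outcome $(\rho,l')$ is drawn, the clocks in $\rho$ are reset, and the run moves to $l'$. Schedulers may use the whole history, may randomize, and may stop.

We distinguish an action $\mathsf{fail}$. For a state $s$, let $\mathrm{Val}(s)$ be the supremum over schedulers of the probability of taking a $\mathsf{fail}$ edge from $s$. Let $\mathrm{Fail}(\mathcal P)$ be the value of the initial state of $\mathcal P$.

We use two standard facts. The value is the limit of the values over bounded horizons. It is also bounded above by every nonnegative function that is at least $1$ wherever failure is possible and does not increase in expectation along any transition. Both facts extend to nonnegative terminal payoffs.

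### 2.2 Interval probabilistic timed automata

An *IPTA* is defined like a PTA, except that each edge carries a map $\Upsilon$ from outcomes to closed subintervals of $[0,1]$ with rational bounds. We write $\upsilon\in\Upsilon$ if $\upsilon$ is a distribution with $\upsilon(o)\in\Upsilon(o)$ for every outcome $o$. An edge is *punctual* if all its intervals are singletons. Outcomes that we do not mention have interval $[0,0]$.

**Definition 1 (implementation [ADF19, Definition 5]).** A PTA $\mathcal P$ *implements* an IPTA $\mathcal{IP}$ with the same clocks if some relation $\mathcal R$ between their locations contains the initial pair and has the following property. For $(k,l)\in\mathcal R$, every edge from $k$ matches an edge from $l$, and conversely.

Two edges with distributions $\upsilon$ and $\Upsilon$ *match* if they have the same guard and action, and there is a nonnegative matrix $\kappa$, supported on $\mathcal R$, such that:

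- $\sum_{l'}\kappa(k',l')=1$ whenever $\upsilon(\rho,k')>0$ for some $\rho$;
- $\sum_{k'}\upsilon(\rho,k')\,\kappa(k',l')\in\Upsilon(\rho,l')$ for all $(\rho,l')$.

An IPTA is *consistent* if it has an implementation. Its *risk* is then the infimum of $\mathrm{Fail}(\mathcal P)$ over its implementations $\mathcal P$.

### 2.3 Unfoldings

An *unfolding* of $\mathcal{IP}$ is a PTA with a map $\pi$ from its locations to those of $\mathcal{IP}$, preserving the initial location. The edges from $k$ must be in bijection with the edges from $\pi(k)$. Corresponding edges have the same guard and action, and the image of $\upsilon$ under $\pi$ belongs to $\Upsilon$. Every unfolding is an implementation.

**Lemma 1.** *For every implementation $\mathcal P$ with relation $\mathcal R$, there is an unfolding $\mathcal P'$ with location set $\mathcal R$ such that $\mathrm{Fail}(\mathcal P')\le\mathrm{Fail}(\mathcal P)$.*

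*Proof.* Let $\pi(k,l)=l$. For $(k,l)\in\mathcal R$ and each edge from $l$, choose a matching edge from $k$, with distribution $\upsilon$ and matrix $\kappa$. Give the outcome $(\rho,(k',l'))$ probability $\upsilon(\rho,k')\kappa(k',l')$. This defines an unfolding. Any scheduler of $\mathcal P'$ can be imitated in $\mathcal P$ by sampling the second component according to $\kappa$. ∎

The *trace* of a run of an unfolding is its sequence of edges and outcomes, projected to $\mathcal{IP}$. It does not contain the delays. A scheduler is *external* if its choices depend only on the trace, its past delays and its own coins. One external scheduler can be run on all unfoldings. Ours will make only countably many different choices.

**Lemma 2.** *Fix an unfolding and an external scheduler. Given the trace so far and the edge just chosen, the next projected outcome is independent of the scheduler's delays and coins. Its law belongs to the interval distribution of that edge.*

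*Proof.* The probability of a finite history is a product of two factors. The scheduler's factor does not depend on the locations of the unfolding, once the trace is fixed. The product of the edge probabilities does not depend on the delays and coins. So the conditional law of the current location depends on the trace only. The law of the next projected outcome is the corresponding average of distributions in $\Upsilon$, and these form a convex set. ∎

Both lemmas also hold for implementations with countably many locations.

## 3 The quantitative consistency problem for IPTAs

> **Quantitative consistency problem:**
> INPUT: An IPTA $\mathcal{IP}$ and a rational $\alpha$.
> PROBLEM: is there an implementation $\mathcal P$ of $\mathcal{IP}$ with $\mathrm{Fail}(\mathcal P)\le\alpha$?

**Theorem 1.** *Fix rationals $\varepsilon\in(0,1/2)$ and $\eta\in(0,1/2]$. No algorithm distinguishes the following two cases for a consistent IPTA, under the promise that one of them holds:*

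- **(low)** *some implementation $\mathcal P$ has $\mathrm{Fail}(\mathcal P)\le\varepsilon$;*
- **(high)** *every implementation $\mathcal P$, even with countably many locations, has $\mathrm{Fail}(\mathcal P)\ge1-\varepsilon$.*

*This holds with non-strict guards, in each of the following classes:*

*(a) IPTAs with two clocks;*

*(b) IPTAs with three clocks whose non-singleton intervals all equal $[\frac12-\eta,\frac12+\eta]$.*

By decreasing $\varepsilon$, we assume that $1/\varepsilon$ is an integer.

We reduce from deterministic two-counter machines [Min67] that start with empty counters and have an accepting and a rejecting halting state. The accepting machines and the rejecting machines are recursively inseparable. It therefore suffices to compute, from a machine $M$, an IPTA that is high if $M$ accepts and low if $M$ rejects.

### 3.1 Ticket programs

In our constructions, the scheduler secretly holds at most one of eight tickets. Let $m_j$ be the probability that it holds ticket $j$. Tickets can be bought at certain moments, and they decay at prescribed rates. Now and then, a bet is called in which one ticket loses and another wins. We first isolate the arithmetic of these bets.

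**Definition 2 (ticket program).** A *ticket program* is a finite directed graph with an initial node $q_0$ and a final node $q_f$ without outgoing arcs. It has eight *registers*, numbered $1$ to $8$. Each arc carries:

- an *update*, which either *buys* register $j$ or gives it a *factor* $s_j\in\{1,\frac12,\frac13,\dots\}$, for each $j$;
- at most four *tests* $\tau$ of the form $\lambda_\tau m_{i_\tau}\le\mu_\tau m_{j_\tau}$, with $i_\tau\ne j_\tau$ and rational $\lambda_\tau,\mu_\tau\in(0,1]$.

We call $i_\tau$ the *liability* and $j_\tau$ the *cover* of the test. We write $e_j$ for the unit vectors of $\mathbb R^8$. The next two notions are certificates, for the scheduler and for the implementation respectively.

**Definition 3 (covered run).** A *covered run* is a path from $q_0$ to $q_f$ with nonnegative vectors $m^0,m^1,\dots$, where $m^0$ is a positive multiple of $e_1$. On the $n$-th arc, $m^n_j=s_jm^{n-1}_j$ for every register that is not bought, and $m^n$ satisfies all the tests.

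Covered runs can be rescaled by any positive constant.

**Definition 4 (ledger).** Let $K\ge1$ be an integer and $\theta\in(0,1]$ a rational. A *$(K,\theta)$-ledger* is a finite set of *entries* $(q,a)$, where $q$ is a node and $a\in[-1,\infty)^8$. It contains $(q_0,-e_1)$, and $a\ge0$ in every entry with $q=q_f$. For each entry $(q,a)$ and each arc from $q$ to a node $q'$, there must be an entry $(q',a')$ and *prices* $p_\tau\in[0,1]$ such that the vector

$$b=\theta a'+\sum_\tau p_\tau\,(K\mu_\tau e_{j_\tau}-\lambda_\tau e_{i_\tau})$$

satisfies

$$s_jb_j\le a_j\ \text{ if $j$ is not bought},\qquad b_j\le0\le a_j\ \text{ if $j$ is bought}.\tag{1}$$

We call $a_j$ the *account* of register $j$, and a negative account a *debt*. Condition (1) says that $a'$ can be obtained as follows.

1. Divide each account by its factor. If the register is bought, its account must be nonnegative and is set to $0$.
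2. For each test, add $\lambda_\tau p_\tau$ to the liability and subtract $K\mu_\tau p_\tau$ from the cover.
3. Divide by $\theta$, and lower any accounts at will.

**Proposition 1.** *From $M$, $K$ and $\theta$, one can compute a ticket program that has a covered run if $M$ accepts, and has a $(K,\theta)$-ledger if $M$ rejects.*

The program begins with a loop that can be repeated freely. Each turn shrinks the debt of the ledger, and each simulated step of $M$ enlarges it. After $T$ turns, the ledger can afford to wait for $T+1$ steps. By then, either the simulation has made a false assertion or a timer has run out, and either event lets the ledger settle its debt.

*Proof.* Present $M$ as a graph. Each arc adds a vector $\Delta\in\{-1,0,1\}^2$ to the counters $(c_1,c_2)$ and may make an assertion about the new values. An increment asserts nothing, a decrement of $c_i$ asserts $c_i\ge0$, and a zero branch asserts $c_i\le0$. The paths from the initial state whose assertions are all true are exactly the prefixes of the computation of $M$.

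**The program.** Put $D=10K^3$ and $\beta=\theta^3/D^2$. Name the registers $\mathsf d_0,\mathsf d_1,\mathsf u_0,\mathsf u_1,\mathsf z_1,\mathsf z_2,\mathsf n_1,\mathsf n_2$, with $\mathsf d_1$ as register $1$. In tests, a name stands for the corresponding entry of $m$.

The nodes are $q_0,r_0,r_1$ and the states of $M$. The final node is the accepting state. Registers not mentioned below have factor $1$.

| Arc | Update | Tests |
|---|---|---|
| opening: $q_0\to r_0$ | buy $\mathsf d_0,\mathsf u_0$ | $\mathsf d_1\le\beta\mathsf d_0$ and $\mathsf u_0\le\mathsf d_0$ |
| loop: $r_{1-i}\to r_i$, for $i=0,1$ | buy $\mathsf d_i,\mathsf u_i$ | $\mathsf d_{1-i}\le\beta\mathsf d_i$ and $\frac\beta2\mathsf u_i\le\mathsf u_{1-i}$ |
| launch: $r_0\to$ initial state of $M$ | buy $\mathsf z_1,\mathsf z_2,\mathsf n_1,\mathsf n_2$ | $\mathsf v\le\mathsf d_0$ for each of these four registers $\mathsf v$ |
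| arc of $M$ with vector $\Delta$ | factors $D^{-1}$ for $\mathsf d_0$, $D^{-2}$ for $\mathsf u_0$, $D^{-1-\Delta_i}$ for $\mathsf z_i$, $D^{-1+\Delta_i}$ for $\mathsf n_i$ | $\mathsf d_0\le\mathsf u_0$; also $\mathsf d_0\le\mathsf z_i$ if it asserts $c_i\le0$, and $\mathsf d_0\le\mathsf n_i$ if it asserts $c_i\ge0$ |

**If $M$ accepts in $N$ steps.** Choose an even $T$ with $2^T\ge D^N$. Take the opening arc, $T$ loop arcs and the launch arc, buying so that all their tests hold with equality. Then follow the computation of $M$. After $t$ of its steps,

$$\mathsf u_0/\mathsf d_0=2^TD^{-t},\qquad \mathsf z_i/\mathsf d_0=D^{-c_i},\qquad \mathsf n_i/\mathsf d_0=D^{c_i}.$$

So all tests hold, and the run is covered.

**If $M$ rejects in $N$ steps.** Put

$$\omega=\frac{K\beta}{\theta}=\frac{K\theta^2}{D^2},\qquad A_T=2\omega^{T+1},\qquad B_T=\frac{A_T}{2K(2K^2)^T}.$$

For $0\le T\le N$ and $i\in\{0,1\}$, the *level-$T$ entry* at $r_i$ has account $-A_T$ for $\mathsf d_i$. The account of $\mathsf u_i$ is $B_T$ if $T<N$, and $0$ if $T=N$. All other accounts are $0$. We also include $(q,0)$ for every node $q$. These zero entries satisfy (1) with all prices $0$.

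On the opening arc, use the prices $1$ and $\beta$. They clear the debt of $\mathsf d_1$, and give $-2K\beta/\theta=-A_0$ to $\mathsf d_0$ and $\beta/\theta=B_0$ to $\mathsf u_0$. This reaches level $0$.

On a loop arc from level $T<N$, use the prices $A_T$ and $B_T/K$. The two old accounts become $0$. The two new ones become $-\omega A_T=-A_{T+1}$ and $\omega B_T/(2K^2)=B_{T+1}$. This reaches level $T+1$. From level $N$, use the prices $A_N$ and $0$, and lower $-A_{N+1}$ to $-A_N$ to stay at level $N$.

On the launch arc from level $T$, use the price $A_T$ for all four tests. The debt of $\mathsf d_0$ becomes $E_0=(1+4K)A_T/\theta$. The four new accounts equal $A_T/\theta\ge E_0/(5K)\ge KE_0/D$. If $T<N$, the account of $\mathsf u_0$ is

$$B_T/\theta\ \ge\ \frac{E_0}{10K^2D^T}\ =\ KE_0D^{-T-1}.$$

Now follow any path of $M$ with all prices $0$. After $t$ arcs, the debt is $E_t=E_0(D/\theta)^t$, and

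$$a(\mathsf z_i)\ge KE_tD^{c_i-1},\qquad a(\mathsf n_i)\ge KE_tD^{-c_i-1},\qquad a(\mathsf u_0)\ge KE_tD^{t-T-1},$$

where the last bound assumes $T<N$.

Consider the first $t$ such that the $t$-th arc makes a false assertion, or such that $T<N$ and $t=T+1$. By the bounds above, one of the tests of that arc has a cover whose account would be at least $KE_t$. Give this test the price $\theta E_t$ instead of $0$. All accounts become nonnegative, and we lower them to $0$.

This happens by the $(T+1)$-th arc at the latest. Indeed, when $T=N$, every path with $N+1$ arcs contains a false assertion. Every path to the accepting state also contains a false assertion, so no debt reaches $q_f$. Only finitely many entries are needed.

Finally, $B_T\le A_T\le1$, and for $t\le T+1$,

$$E_t\le\frac{10K}{\theta}\Big(\frac{\omega D}{\theta}\Big)^{T+1}=\frac{10K}{\theta}\Big(\frac{K\theta}{D}\Big)^{T+1}\le\frac{10K^2}{D}\le1.$$

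So all debts and prices are at most $1$. ∎

### 3.2 Inapproximability with two clocks

Put

$$\delta=\varepsilon/2,\qquad K=\varepsilon^{-2},\qquad\theta=\delta^{96}/5,\qquad\sigma=\theta\varepsilon^2,$$

and take the ticket program of Proposition 1. Let $W$ be the largest denominator of its factors.

Divide $\{0,\dots,C\}$, with $C=8(W+2)-1$, into eight consecutive *blocks* of $W+2$ positions. Within a block, we refer to positions by their offsets $0,\dots,W+1$. Offset $1$ of block $j$ is *ticket $j$*. Offsets $0$ and $W+1$ are *blanks*.

The clocks are $x$ and $y$. The scheduler is *at position $h$* when $(x,y)=(h,0)$. Unless stated otherwise, edges are punctual, have guard $y=0$ and reset nothing. To *restart* is to reset both clocks and go to the initial location $\mathsf{start}$.

A *round* lasts until the next restart. We give a round the payoff $1$ if it fails, $\varepsilon$ if it restarts, and $0$ otherwise. Suppose that no scheduler obtains an expected payoff above $\varepsilon$ in a round. Then, by induction on $n$, the probability of failing within $n$ rounds is at most $\varepsilon$, so $\mathrm{Fail}\le\varepsilon$.

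#### Hidden moves

Let $I$ be an interval of positions and $F\subseteq I$ a nonempty set. The gadget $\mathsf{move}(I,F)$ changes the position without showing it in the trace. A change from $h$ to $h'$ is *legal* if $h\in I$ and $h'\in F$, or if $h\notin I$ and $h'=h$.

Put $(\mathrm{lo}(h),\mathrm{hi}(h))=(\min I,\max I)$ for $h\in I$, and $(h,h)$ otherwise. The gadget has three main edges.

| Source | Guard | With probability $\delta$ | With probability $1-\delta$ |
|---|---|---|---|
| $\ell_1$ | $x\ge C$ | reset $x$, go to $\ell_2$ | go to $\mathsf{audit}_1$ |
| $\ell_2$ | $y\ge C$ | reset $y$, go to $\ell_3$ | go to $\mathsf{audit}_2$ |
| $\ell_3$ | $y=0$ | exit | go to $\mathsf{audit}_3$ |

Each audit location has one restarting edge, with guard $x=u\wedge y=v$, for every pair $(u,v)$ in its list:

- $\mathsf{audit}_1$: the pairs $(C+h-\mathrm{lo}(h),\ C-\mathrm{lo}(h))$, for all positions $h$;
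- $\mathsf{audit}_2$: the pairs $(\mathrm{hi}(h),\ C-\mathrm{lo}(h)+\mathrm{hi}(h))$, for all positions $h$;
- $\mathsf{audit}_3$: the pairs $(h,0)$, for all positions $h$ in $F$ or outside $I$.

**Lemma 3.** *Enter the gadget at position $h$. For each legal $h'$, the scheduler can choose its delays so that it exits at $h'$ with probability $\delta^3$ and restarts otherwise. Every other choice of delays on the main edges gives an expected payoff of at most $\varepsilon(1-\delta^3)$ for the round.*

*Proof.* Write the first delay as $C-g$ and the second as $h'$, where $g$ and $h'$ are real. The two guards say that $g\le h$ and $h'\ge g$.

In $\mathsf{audit}_1$, the clocks are $(C+h-g,C-g)$. Waiting preserves $x-y=h$, so this audit can be passed iff $g\ge\mathrm{lo}(h)$.

In $\mathsf{audit}_2$, the clocks are $(h',C-g+h')$. This audit can be passed iff $g=\mathrm{lo}(h_1)$ and $h'\le\mathrm{hi}(h_1)$ for some position $h_1$. The only value of $\mathrm{lo}$ in $[\mathrm{lo}(h),h]$ is $\mathrm{lo}(h)$, and $\mathrm{lo}$ determines $\mathrm{hi}$. Hence both audits can be passed iff $g=\mathrm{lo}(h)$ and $\mathrm{lo}(h)\le h'\le\mathrm{hi}(h)$.

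In $\ell_3$, the clocks are $(h',0)$. So all three audits can be passed iff $g=\mathrm{lo}(h)$ and $h'$ is legal. This proves the first claim.

Otherwise, let the $i$-th audit be the first that cannot be passed. Even if every run that escapes it fails, the expected payoff is at most

$$\varepsilon(1-\delta^{i-1})+\delta^i=\varepsilon-\delta^i\le\varepsilon(1-\delta^3).$$

Stopping before one of the main edges gives no more. ∎

A legal move always exists and gives at least $\varepsilon(1-\delta^3)$. When bounding the payoff of a round, we may therefore assume that all moves are legal.

#### The construction

Each register update uses four moves. To **buy** register $j$, perform $\mathsf{move}(\text{block }j,\{0,1\})$ four times. To apply the **factor** $1/n$ to register $j$, do the following in block $j$:

1. $\mathsf{move}([1,W],\{1,\dots,n\})$;
2. draw $r$ uniformly from $\{1,\dots,n\}$ and record it in the location;
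3. $\mathsf{move}([0,r-1],\{0\})$, then $\mathsf{move}([r+1,W+1],\{W+1\})$, then $\mathsf{move}([1,W],\{1\})$.

This leaves blanks and other blocks unchanged. The holder of ticket $j$ keeps it iff the offset chosen in step 1 equals $r$, and otherwise ends on a blank. The ticket thus survives with probability $1/n$, whichever offset is chosen. If the offset is chosen uniformly, survival is independent of $r$.

The IPTA has a location for each node of the program, a location $\mathsf{bad}$ with an unguarded $\mathsf{fail}$ loop, and a location $\mathsf{safe}$ without edges. It is assembled as follows.

- From $\mathsf{start}$, a move with $I=[0,C]$ lets the scheduler choose ticket $1$ or offset $0$ of any block. A fair coin then leads to $q_0$ or to a location $\mathsf{pay}$.
- For each arc, an edge from its source leads to the eight register updates, in sequence. After them, the run goes to the target node with probability $1/5$, and to $\mathsf{call}_\tau$ with probability $1/5$ for each test $\tau$. It restarts with the remaining probability.
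- From $\mathsf{call}_\tau$, one edge leads to $\mathsf{open}_\tau$ or restarts, each with interval $[0,1]$. These are the only non-punctual edges.
- The locations $\mathsf{open}_\tau$ and $\mathsf{pay}$ have one edge for each position $h$, with guard $x=h\wedge y=0$. In $\mathsf{open}_\tau$, ticket $j_\tau$ leads to $\mathsf{bad}$ with probability $\mu_\tau$, and ticket $i_\tau$ leads to $\mathsf{safe}$ with probability $\varepsilon\lambda_\tau$. In $\mathsf{pay}$, ticket $1$ leads to $\mathsf{bad}$ with probability $\sigma$. All remaining probability goes to a restart.
- The node $q_f$ restarts.

This IPTA is consistent, since each edge admits a distribution. The update of an arc consists of $32$ moves, so it is completed with probability $\delta^{96}=5\theta$.

#### Proof of Theorem 1(a)

**A ledger gives the low case.** Build a finite unfolding that stores a ledger entry in its location, beginning each round with $(q_0,-e_1)$. On each arc it selects the successor entry and the prices of Definition 4. From $\mathsf{call}_\tau$, it goes to $\mathsf{open}_\tau$ with probability $p_\tau$.

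For a vector $a$, put $a(h)=a_j$ if $h$ is ticket $j$, and $a(h)=0$ if $h$ is a blank. We claim that from entry $(q,a)$ and position $h$, the expected payoff of the round is at most

$$\varepsilon+\sigma a(h).\tag{2}$$

We use induction on the horizon. The bound is nonnegative, since $a\ge-1$ and $\sigma\le\varepsilon$. It holds at $q_f$, since $a\ge0$ there.

Consider an arc, and let $h'$ be the position after its update. In $\mathsf{open}_\tau$, the cover obtains at most $\varepsilon+\mu_\tau=\varepsilon+\varepsilon^2K\mu_\tau$. The liability obtains at most $\varepsilon-\varepsilon^2\lambda_\tau$, and any other position at most $\varepsilon$. By induction, the payoff after a completed update is at most

$$\varepsilon+\tfrac15\Big(\sigma a'+\varepsilon^2\sum_\tau p_\tau(K\mu_\tau e_{j_\tau}-\lambda_\tau e_{i_\tau})\Big)(h')=\varepsilon+\tfrac{\varepsilon^2}5\,b(h').$$

The payoff before the update is therefore at most $\varepsilon+\sigma\,\mathbb E[b(h')]$, where the expectation is conditional on completing the update. There are three cases.

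- If the block of $h$ is bought, then $b(h')\le0\le a(h)$ by (1).
- If $h$ is ticket $j$ and $j$ is not bought, then $\mathbb E[b(h')]=s_jb_j\le a_j$ by (1).
- Otherwise $h$ and $h'$ are blanks, and $b(h')=a(h)=0$.

This proves (2).

After the initial move, a blank obtains at most $\varepsilon$, and ticket $1$ obtains at most $\frac12(\varepsilon-\sigma)+\frac12(\varepsilon+\sigma)=\varepsilon$. Hence $\mathrm{Fail}\le\varepsilon$.

**A covered run gives the high case.** Rescale the run so that all its values are at most $1/8$. By Lemma 1, it suffices to consider unfoldings. We use the following external scheduler, with fresh coins in each round.

It chooses a block $j$ uniformly and follows the path of the covered run, making legal moves and passing all audits. If $j=1$, it starts with the ticket with probability $8m^0_1$. When the $n$-th arc buys $j$, it takes the ticket in the last of the four moves with probability $8m^n_j$. When a factor is applied to its ticket, it chooses the offset uniformly.

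Until an audit, $\mathsf{open}_\tau$ or $\mathsf{pay}$ is entered, the edges it takes do not depend on its position. By Lemma 2 and induction on $n$, conditionally on the trace up to the end of the $n$-th update, it holds ticket $j$ with probability $m^n_j$, for every $j$. By Lemma 2 again, this is still true on entering $\mathsf{open}_\tau$.

From there, $\mathsf{bad}$ has probability $\mu_\tau m^n_{j_\tau}$, and $\mathsf{safe}$ has probability $\varepsilon\lambda_\tau m^n_{i_\tau}$. The test holds, so the second number is at most $\varepsilon$ times the first. Thus, in each round and conditionally on the past,

$$\Pr(\mathsf{safe})\le\varepsilon\Pr(\mathsf{bad})\qquad\text{and}\qquad\Pr(\mathsf{bad})\ge\tfrac12\delta^3\sigma m^0_1>0,$$

where the second bound comes from $\mathsf{pay}$. Rounds have bounded length, so the run almost surely reaches $\mathsf{bad}$ or $\mathsf{safe}$. It reaches $\mathsf{bad}$ with probability at least $1/(1+\varepsilon)\ge1-\varepsilon$.

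With Proposition 1, this proves Theorem 1(a). ∎

### 3.3 Inapproximability with narrow intervals

The implementation above assigns extremely small probabilities to some outcomes, which narrow intervals forbid. We now move all its freedom to one final guess. The small probabilities will only govern changes of its memory, which intervals do not constrain.

#### Masked systems

A *masked system* has finitely many nodes and a hidden value $h$ in a finite set $H$. Each node offers finitely many *steps*. A step consists of a nonempty relation $R\subseteq H\times H$ and a rational distribution over nodes. The scheduler chooses a step and a new value $h'$ with $(h,h')\in R$, and the next node is drawn. The trace records steps and nodes, but not hidden values.

The hidden value includes a *secret* bit $w$. At a terminal node $\mathsf{toss}$, an *observer* of the trace outputs a bit $g$, and the run fails iff $g\ne w$. The observer may have a randomized finite memory, which the scheduler can see.

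A masked system can toss *private coins*. Let $Q$ be a common denominator of the biases needed. The scheduler writes some $r\in\mathbb Z_Q$ in a spare component of $h$. Then a uniform $r'\in\mathbb Z_Q$ is drawn and recorded in the node. A coin of bias $s$ *succeeds* if $(r+r'\bmod Q)<sQ$, where $s$ may depend on the rest of $h$. The probability of success is $s$ for every $r$. If $r$ is uniform, success is independent of $r'$.

**Lemma 4.** *From $M$ and $\varepsilon$, one can compute a masked system with the following properties.*

- *If $M$ rejects, some finite-memory observer limits the probability of failure to $\varepsilon$ against every scheduler.*
- *If $M$ accepts, some scheduler that ignores the observer's memory reaches $\mathsf{toss}$ almost surely, with $w$ uniform and independent of the trace.*

*Proof.* Take the ticket program for $K=1/\varepsilon$ and $\theta=1/5$, and put $\sigma=\varepsilon/10$. The hidden value contains $w$, a ticket $t\in\{0,\dots,8\}$ and the spare component. Here $t=0$ means no ticket. The first step lets the scheduler choose $w$, which never changes afterwards, and leads to $\mathsf{start}$.

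- At $\mathsf{start}$, the scheduler chooses $t\in\{0,1\}$. A fair coin leads to $q_0$ or $\mathsf{pay}$.
- At $\mathsf{pay}$, a private coin of bias $\sigma$ is tossed. The scheduler may always return to $\mathsf{start}$. It may go to $\mathsf{toss}$ if $w=1$, or if $t=1$ and the coin succeeded.
- On an arc, a ticket $t$ that is not bought is kept if a private coin of bias $s_t$ succeeds, and is otherwise replaced by $0$. If $t$ is now $0$ or a bought register, the scheduler sets it to $0$ or to any bought register. The run then goes to the target node with probability $1/5$, and to $\mathsf{call}_{\tau,g}$ with probability $1/10$ for each test $\tau$ and each $g\in\{0,1\}$. The remaining probability goes to $\mathsf{start}$.
- At $\mathsf{call}_{\tau,g}$, a private coin is tossed, of bias $\lambda_\tau$ if $w=g$ and $\mu_\tau$ otherwise. Two steps, *claim* and *pass*, then lead to $\mathsf{start}$. If $w=g$, the scheduler must claim when $t=i_\tau$ and the coin succeeded, and must pass otherwise. If $w\ne g$, it may always pass, and it may claim when $t=j_\tau$ and the coin succeeded.
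- The node $q_f$ leads to $\mathsf{start}$.

**If $M$ rejects.** The observer follows the ledger. On a claim at $\mathsf{call}_{\tau,g}$, it commits forever to $g$ with probability $p_\tau$. At $\mathsf{toss}$, it outputs its commitment, or $1$ if it has none.

Fix $w$. Give a round the payoff $\varepsilon$ if it returns to $\mathsf{start}$ uncommitted. If it commits to $g$ or outputs $g$, give it the payoff $1$ when $g\ne w$ and $0$ when $g=w$. As before, it suffices to bound the expected payoff by $\varepsilon$.

If $g=w$, the payoff at $\mathsf{call}_{\tau,g}$ is at most $\varepsilon-\varepsilon p_\tau\lambda_\tau[t=i_\tau]$. If $g\ne w$, it is at most $\varepsilon+p_\tau\mu_\tau[t=j_\tau]$. Here brackets denote indicators. The average over $g$ is at most

$$\varepsilon+\tfrac\varepsilon2\,p_\tau\big(K\mu_\tau[t=j_\tau]-\lambda_\tau[t=i_\tau]\big).$$

We show by induction on the horizon that entry $(q,a)$ with ticket $t$ gives at most $\varepsilon+\sigma a_t$, where $a_0=b_0=0$. The bound is nonnegative and holds at $q_f$. Since $\sigma=\theta\varepsilon/2$, an update ending with ticket $t'$ gives at most $\varepsilon+\sigma b_{t'}$. By (1), $\mathbb E[b_{t'}]\le a_t$, because every ticket that the scheduler can choose freely has $b_{t'}\le0$. This completes the induction.

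At $\mathsf{pay}$, going to $\mathsf{toss}$ gives $0$ when $w=1$. So the payoff there is at most $\varepsilon+\sigma[t=1]$. At $q_0$ it is at most $\varepsilon-\sigma[t=1]$. The average is at most $\varepsilon$.

**If $M$ accepts.** Rescale the covered run so that $\sum_jm^n_j\le1$ for all $n$. The scheduler chooses $w$ uniformly, and chooses $r$ uniformly for every private coin. In each round it follows the covered run. After the $n$-th update it holds ticket $j$ with probability $m^n_j$, conditionally on $w$ and the trace. Purchases can maintain this, because the scheduler is free to choose with probability

$$1-\sum_{j\text{ not bought}}m^n_j\ \ge\sum_{j\text{ bought}}m^n_j.$$

At $\mathsf{call}_{\tau,g}$ with $w=g$, a claim has probability $\lambda_\tau m^n_{i_\tau}$. With $w\ne g$, a claim is permitted with probability $\mu_\tau m^n_{j_\tau}$, which is at least as large. By randomizing, the scheduler makes the two probabilities of claiming equal.

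At $\mathsf{pay}$ with $w=0$, it goes to $\mathsf{toss}$ whenever permitted, which has probability $\sigma m^0_1$. With $w=1$, it goes there with that same probability.

The law of the trace thus does not depend on $w$. Each round has bounded length and reaches $\mathsf{toss}$ with probability $\sigma m^0_1/2>0$. ∎

#### Simulation with three clocks

The audits of Section 3.2 reveal the position, and here they would reveal the secret. With a third clock, we can audit a random candidate for the next value instead.

A *jump* is given by a nonempty set $Z\subseteq\{0,\dots,C\}$, an integer width $v\ge0$, and a mode, *absolute* or *relative*. It is entered with $z=0$ and $x=c\in\{0,\dots,C\}$. It should let the scheduler choose $c'\in Z$ with $c\le c'\le c+v$. It then exits with $z=0$, and with $x=c'$ in absolute mode or $x=c'-c$ in relative mode.

| Source | Guard | Effect |
|---|---|---|
| $\mathsf{pick}$ (entrance) | $z\le C$ | reset $y$, go to $\mathsf{hold}$ |
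| $\mathsf{hold}$ | $z=C$ | go to $\mathsf{audit}$ with probability $1-\varepsilon$, else to $\mathsf{decide}$ |
| $\mathsf{audit}$ | $z=C\wedge y=u$ (one edge per $u\in Z$) | go to $\mathsf{retry}$ |
| $\mathsf{decide}$ | $z=C$ | go to $\mathsf{retry}$ |
| $\mathsf{decide}$ | $x=2C\wedge C\le y\le C+v$ | go to $\mathsf{use}$; in relative mode, reset $z$ |
| $\mathsf{retry}$ | $x=2C$ | reset $x$, go to $\mathsf{retry}'$ |
| $\mathsf{retry}'$ | $z=2C$ | reset $z$, go to $\mathsf{pick}$ |
| $\mathsf{use}$ | $y=3C$ | reset $x$, go to $\mathsf{use}'$ |
| $\mathsf{use}'$ | $z=4C$ (absolute) or $z=2C$ (relative) | reset $z$, exit |

Write the first delay as $C-c'$, and call $c'$ the *candidate*. On leaving $\mathsf{hold}$, we have $(x,y,z)=(C+c,c',C)$. The audit can be passed iff $c'\in Z$. A retry restores $z=0$ and $x=c$. When $x=2C$, we have $y=C+c'-c$, so the edge to $\mathsf{use}$ can be taken iff $0\le c'-c\le v$. The last two edges then produce the intended value of $x$.

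The jump therefore has two properties.

**Soundness.** While all candidates lie in $Z$, only intended changes occur. The first candidate outside $Z$ blocks the run with probability $1-\varepsilon$. Over a whole run, such candidates add at most $\varepsilon$ to the probability of failure.

**Secrecy.** To reach a permitted target $c^*$, the scheduler draws independent uniform candidates from $Z$. It uses a candidate iff it equals $c^*$ and is not audited. Each attempt is audited with a given value $u$ with probability $(1-\varepsilon)/|Z|$, is used with probability $\varepsilon/|Z|$, and is otherwise discarded unopened. So the jump ends almost surely, and the law of its trace depends on neither $c$ nor $c^*$.

**Proposition 2.** *From $M$ and $\varepsilon$, one can compute a consistent three-clock IPTA with a single non-punctual edge, which no run takes twice. If $M$ rejects, some implementation has $\mathrm{Fail}\le2\varepsilon$. If $M$ accepts, every implementation has $\mathrm{Fail}\ge1/2$.*

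*Proof.* Take the masked system of Lemma 4, with $H=\{0,\dots,n-1\}$ and initial value $0$. Put $S=2n$ and $C=Sn$. Represent the hidden value $h$ by $z=0$ and $x=Sh$. Steps are selected by edges with guard $z=0$.

A step with relation $R$ begins with a relative jump, with

$$Z=\{Sh+2h':(h,h')\in R\},\qquad v=S-1.$$

From $Sh$, its possible results are exactly the values $2h'$ with $(h,h')\in R$.

To restore the scale, put $\varphi_k(h')=2h'+\min(k,(S-2)h')$. For $k=0,\dots,(S-2)(n-1)-1$, perform an absolute jump with $Z=\varphi_{k+1}(H)$ and $v=1$. Distinct values of $\varphi_{k+1}$ differ by at least $2$, and $\varphi_{k+1}(h')-\varphi_k(h')\in\{0,1\}$. So the only permitted target from $\varphi_k(h')$ is $\varphi_{k+1}(h')$. These jumps take $2h'$ to $Sh'$. An edge with guard $z=0$ then draws the next node.

From $\mathsf{toss}$, an edge with guard $z=0$ leads to $\mathsf{guess}_0$ or $\mathsf{guess}_1$, each with interval $[0,1]$. For every $h$ whose secret differs from $g$, the location $\mathsf{guess}_g$ has a $\mathsf{fail}$ edge to a sink, with guard $z=0\wedge x=Sh$.

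If $M$ rejects, store the observer's memory in the locations of an unfolding. A random update of this memory splits an outcome between copies of the same location, so it respects punctual edges. Lemma 4 and soundness give $\mathrm{Fail}\le2\varepsilon$.

If $M$ accepts, Lemma 4 and secrecy give an external scheduler that reaches $\mathsf{toss}$ almost surely, with $w$ uniform and independent of the trace. By Lemma 2, the guess of any unfolding is independent of $w$. It is therefore wrong with probability $1/2$. Lemma 1 extends the bound to all implementations. ∎

#### Proof of Theorem 1(b)

Choose $k$ with $2^{-k}\le\varepsilon$, and apply Proposition 2 with $\varepsilon'=\varepsilon/(3k)$.

Replace its non-punctual edge by an odd number of successive binary edges, with guard $z=0$ and intervals $[\frac12-\eta,\frac12+\eta]$. The majority of their outcomes, counted in the locations, is the guess. Take enough of them that coins of bias $\frac12+\eta$ produce the intended majority with probability at least $1-\varepsilon'$.

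Chain $k$ copies of the resulting IPTA. From each location $\mathsf{guess}_g$ of a copy other than the last, an unguarded edge resets all clocks and enters the next copy.

If $M$ rejects, an implementation can limit the probability of failing in each copy to $3\varepsilon'$, and the total to $\varepsilon$. If $M$ accepts, the scheduler uses a fresh secret in each copy. By Lemma 2, the majority is independent of this secret. Each copy thus fails with conditional probability $1/2$, and otherwise the scheduler moves on. The total is $1-2^{-k}\ge1-\varepsilon$. ∎

### 3.4 The size of safe implementations

**Corollary 1.** *Fix a rational $\varepsilon\in(0,1/2)$. There is no computable function $f$ with the following property: every two-clock IPTA $\mathcal{IP}$ having an implementation with $\mathrm{Fail}\le\varepsilon$ has one with at most $f(\mathcal{IP})$ locations and $\mathrm{Fail}<1-\varepsilon$.*

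*Proof.* By Lemma 1, such an $f$ would bound the size of an unfolding with $\mathrm{Fail}<1-\varepsilon$. For a fixed location set and map $\pi$, $\mathrm{Fail}$ is a maximal reachability probability in the region graph [KNSS02], whose states do not depend on the probabilities. The existence of suitable probabilities is then a first-order sentence over the reals, hence decidable [Tar51]. This would separate the two cases of Theorem 1(a). ∎

## 4 Quantitative synthesis for one-clock PIPTAs

We now allow guards to compare the clock with nonnegative timing parameters, as in [ADF19]. We also allow interval bounds to be parameters ranging over $[0,1]$.

> **Quantitative synthesis problem:**
> INPUT: A PIPTA, possibly with parametric interval bounds.
> PROBLEM: find all parameter valuations and thresholds $\alpha$ for which some implementation has $\mathrm{Fail}\le\alpha$.

With one clock, the scheduler gains nothing by hiding its delays, because firing each edge as early as possible keeps all later options open. We use this observation together with the usual one-clock partition (see [JLS08]).

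**Theorem 2.** *For one-clock PIPTAs, the solution set of the quantitative synthesis problem is semialgebraic and computable. For a consistent one-clock IPTA, the risk is a computable rational number and is attained.*

*Proof.* Fix a valuation. The value $0$, the nonnegative constants and the values of the timing parameters cut $\mathbb R_{\ge0}$ into points and open intervals, which we call *regions*. They are linearly ordered, and every guard is a union of regions.

For an edge $e$ and a region $r$, let $\mathrm{next}(e,r)$ be the least region $r'\ge r$ contained in the guard of $e$, if there is one. Put $r'[\rho]=\{0\}$ if $\rho$ resets the clock, and $r'[\rho]=r'$ otherwise.

We claim that some implementation has $\mathrm{Fail}\le\alpha$ iff there exist:

- a set $G$ of locations containing $l_0$;
- numbers $V(l,r)\in[0,1]$, for $l\in G$ and each region $r$, with $V(l_0,\{0\})\le\alpha$;
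- distributions $\upsilon_{e,r}\in\Upsilon_e$ supported on $2^X\times G$, for each edge $e$ leaving a location of $G$ and each region $r$;

such that the following holds. Whenever $e$ leaves $l\in G$ and $r'=\mathrm{next}(e,r)$ exists,

$$V(l,r)\ \ge\ \sum_{\rho,l'}\upsilon_{e,r}(\rho,l')\,V(l',r'[\rho]),\qquad\text{and }V(l,r)=1\text{ if $e$ is a $\mathsf{fail}$ edge}.\tag{3}$$

($\Leftarrow$) Build an unfolding with locations $(l,r)$, for $l\in G$, starting in $(l_0,\{0\})$. From $(l,r)$, the edge $e$ uses $\upsilon_{e,r}$ and sends the outcome $(\rho,l')$ to $(l',\mathrm{next}(e,r)[\rho])$. If $\mathrm{next}(e,r)$ does not exist, it sends it to $(l',r)$.

Along every run, the region of the clock is at least the stored region $r$. So $e$ can fire only when $\mathrm{next}(e,r)$ exists. By (3), $V$ does not increase in expectation and equals $1$ wherever failure is possible. Hence $\mathrm{Fail}\le V(l_0,\{0\})\le\alpha$.

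($\Rightarrow$) By Lemma 1, take an unfolding with $\mathrm{Fail}\le\alpha$. Let $G$ be the image of $\pi$, and put

$$V(l,r)=\inf\{\mathrm{Val}(k,t):\pi(k)=l,\ t\in r\}.$$

For an edge $e$ leaving $l\in G$, the distributions in $\Upsilon_e$ supported on $2^X\times G$ form a nonempty polytope. Choose as $\upsilon_{e,r}$ a vertex that minimizes the sum in (3), or any vertex if $\mathrm{next}(e,r)$ does not exist.

Suppose that $r'=\mathrm{next}(e,r)$ exists. From any state $(k,t)$ with $\pi(k)=l$ and $t\in r$, the scheduler can wait until $r'$ and fire $e$. The projected distribution of that edge belongs to the polytope. So $\mathrm{Val}(k,t)$ is at least the minimized sum, and equals $1$ if $e$ is a $\mathsf{fail}$ edge. Taking the infimum gives (3), and $V(l_0,\{0\})\le\alpha$. This proves the claim.

The condition in the claim depends on the timing parameters only through their order relative to each other and to the constants. For each of the finitely many orders, it is an existential formula over the reals in the interval bounds and $\alpha$. Quantifier elimination [Tar51] computes the solution set.

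Without parameters, the proof shows that the $\upsilon_{e,r}$ can be taken to be vertices. For each of the finitely many choices of $G$ and of vertices, the least feasible $\alpha$ is the optimum of a rational linear program. The risk is the least of these optima, and it is attained. ∎

## 5 Conclusion

Consistency of IPTAs is decidable, but the best failure probability that an implementation can guarantee cannot be approximated, already with two clocks and no parameters. With three clocks, arbitrarily narrow intervals suffice for this. With one clock, timing parameters and interval bounds can be synthesized exactly.

**Discussion.** The obstacle lies in the implementation relation, which lets a PTA remember edges but not delays. It is not caused by unbounded precision or by Zeno behavior. The schedulers that witness the high case use integer delays and stop almost surely after finitely many steps, while the bounds in the low case hold against all schedulers. Any sound algorithm based on zones, regions or bounded unfoldings must therefore be almost maximally imprecise on some inputs, or fail to terminate.

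**Future works.** Our results do not cover two-clock IPTAs in which every interval other than $[0,0]$ has a positive lower bound. The two-clock construction needs vanishing probabilities, and the construction with narrow intervals needs a third clock to protect its secret. It would also be useful to identify structural conditions, for any number of clocks, under which hiding delays does not help the scheduler.
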